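# SECOND-ORDER GUARANTEES FOR COMMUNITY DETECTION FROM LOW-RANK EXCITATIONS OF A GRAPH FILTER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies the detection of communities in an unobserved graph by spectral clustering on the covariance of $T$ noisy outputs of a low-pass graph filter. Wai, Segarra, Ozdaglar, Scaglione and Jadbabaie bounded the excess $K$-means cost of this method to first order in the eigenvector error. We show that observation noise contributes only to second order, apart from a much smaller fluctuation term. This holds on every graph, with no separation or margin assumption. For $N$ nodes, fixed $K$ and fixed signal-to-noise ratio, the noise term improves from $\sqrt{N/T}$ to $N/T+1/\sqrt T$. When the excitation is Gaussian, the sketching error is reduced in the same way. Lower bounds for all estimators show that the resulting rates are minimax optimal for every fixed $K$.

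***Index Terms*—** graph signal processing, low-rank excitation, community detection, spectral clustering, minimax rates

## 1. INTRODUCTION

Graph signal processing models data on a network as the output of a filter built from the graph [1]. When the graph is hidden, it can often be inferred from such outputs, provided that the inputs are rich enough [2]. Low-rank inputs do not determine the edges in general, but they may still determine the communities.

Wai et al. [3] proposed to cluster the leading eigenvectors of the output covariance. They compared the result with spectral clustering on the true graph, adapting an argument of Boutsidis et al. [5]. The journal version [4] allows an approximate $K$-means step and has the same error terms. To our knowledge, these are the best such comparisons for arbitrary graphs. Stronger conclusions are known under planted models, including block models observed through signals [6–8] or sketches [9], and Gaussian mixtures [10]. Fast rates are also known for learning quantizers, under margin or regularity conditions [11, 12].

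In this paper, we keep the algorithm, the noise model and the performance measure of [3], and we assume nothing about the graph. We make three contributions. First, for any excitation, we replace the first-order noise term by a second-order one. Second, for Gaussian excitations, we do the same for the sketching term. Third, we prove matching lower bounds. A sharper eigenvector bound cannot give these results, since the eigenvector error is truly of order $\sqrt{N/T}$ [13]. The gain comes from a property of $K$-means: independent noise can hardly make a point cloud easier to cluster.

**Notation.** We write $\beta_i(\cdot)$ and $\sigma_i(\cdot)$ for the $i$th largest eigenvalue and singular value. The matrices $M_K$ and $M_{N-K}$ hold the first $K$ and the last $N-K$ columns of $M$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, and $\langle\cdot,\cdot\rangle$ is the trace inner product. For a random variable, $\|\xi\|_{L^r}=(\mathbb E|\xi|^r)^{1/r}$. The constants $c,C>0$ and those hidden in $\lesssim$ are absolute, while $C_K$ depends only on $K$. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries.

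## 2. GRAPH FILTERS AND SPECTRAL CLUSTERING

**Low-pass graph filters.** Consider a weighted undirected graph on $N$ nodes, and let $2\le K<N$. Its Laplacian is $S=V\Lambda V^\top$, with eigenvalues in ascending order. A graph filter is a polynomial in $S$, written $H=V\operatorname{diag}(\tilde h)V^\top$. Following [3], it is *low-pass and $(K,\eta)$-separable* if
$$\tilde h_1\ge\dots\ge\tilde h_N\ge0,\qquad \tilde h_{K+1}/\tilde h_K\le\eta<1. \tag{1}$$

**The clustering objective.** Partitions $\mathcal C=(\mathcal C_1,\dots,\mathcal C_K)$ always have $K$ nonempty cells. For $U\in\mathbb R^{N\times K}$ with rows $u_i$, let
$$\operatorname{cost}(\mathcal C;U)=\sum_{k=1}^K\sum_{i\in\mathcal C_k}\Big\|u_i-\frac1{|\mathcal C_k|}\sum_{j\in\mathcal C_k}u_j\Big\|_2^2,\qquad \operatorname{opt}(U)=\min_{\mathcal C}\operatorname{cost}(\mathcal C;U).$$
Spectral clustering on the true graph minimizes $F(\mathcal C):=\operatorname{cost}(\mathcal C;V_K)$. We denote the minimum by $F^\star$ and call $F(\mathcal C)-F^\star$ the *excess cost*.

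## 3. COMMUNITY DETECTION FROM NOISY LOW-RANK DATA

The observations are
$$y^t=Hz^t+w^t,\qquad t=1,\dots,T, \tag{2}$$
where the $w^t\sim\mathcal N(0,\sigma^2I)$ are independent of each other and of the inputs $z^t$. We describe the inputs by $B:=[z^1\ \cdots\ z^T]/\sqrt T$, of rank at most $R\le N$, and set $C_x:=HBB^\top H$. Unless stated otherwise we condition on $B$, so the inputs may be arbitrary.

Let $HB=P\Sigma Q^\top$ be a singular value decomposition, and put $\beta_i:=\beta_i(C_x)$ and $g:=\beta_K-\beta_{K+1}$. Let $\vartheta$ be the largest principal angle between the ranges of $P_K$ and $V_K$. By [3, Proposition 1], if (1) holds and $V_K^\top BQ_K$ is invertible, then
$$\gamma:=\tan\vartheta\le\eta\,\|V_{N-K}^\top BQ_K\|_2\,\|(V_K^\top BQ_K)^{-1}\|_2. \tag{3}$$

Our $C_x$ is a time average, whereas [3] uses an expectation. The two resulting angles differ only through the sampling of the noiseless outputs, which lie in $R$ dimensions. They coincide when $R=K$.

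### 3.1. The algorithm and its first-order bound

**Algorithm 1** (Wai et al. [3]).

1. Form $\hat C_y=\frac1T\sum_t y^t(y^t)^\top$.
2. Compute a matrix $\hat P_K$ of its $K$ leading orthonormal eigenvectors.
3. Return a partition $\hat{\mathcal C}$ obtained by $K$-means on the rows of $\hat P_K$.

Let $\Delta=\hat C_y-C_x$. If Step 3 is exact and $\delta:=g-\|\Delta\|_2>0$, the main theorem of [3] gives
$$\sqrt{F(\hat{\mathcal C})}\le\sqrt{F^\star}+\sqrt{8K}\,\big(\sin\vartheta+\|\Delta\|_2/\delta\big). \tag{4}$$

As $T$ grows, $\Delta$ approaches $\sigma^2I$, so the last term does not vanish. This is easily repaired, because subtracting $\sigma^2I$ leaves the eigenvectors unchanged. The more serious loss appears on squaring (4). The cross term is $\sqrt{F^\star}$ times the eigenvector error, which leaves an excess cost of order $\sqrt{F^\star N/T}$.

### 3.2. Theoretical guarantees

Put $\ell:=\min\{\log N,\ K^2\log K\}$.

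**Theorem 1** *Suppose that:*

1. *$H$ is low-pass and $(K,\eta)$-separable,*
2. *Step 3 achieves $\operatorname{cost}(\hat{\mathcal C};\hat P_K)\le\operatorname{opt}(\hat P_K)+\zeta$ for a fixed $\zeta\ge0$.*

*(a) Let $B$ be any excitation with $g>0$, and set*
$$\tau^2:=\frac{\sigma^2(\beta_K+\sigma^2)}{Tg^2}. \tag{5}$$
*For every $1\le r\le N$, with probability at least $1-e^{-r}$,*
$$\sqrt{F(\hat{\mathcal C})}\le\sqrt{F^\star+2\zeta+CKN\tau^2}+2\sqrt K\sin\vartheta+C\tau\sqrt{K^2\ell+r}. \tag{6}$$
*Moreover,*
$$\mathbb E F(\hat{\mathcal C})-F^\star\le2\zeta+C_K\big(\gamma+N\tau^2+\tau\big). \tag{7}$$

*(b) Let $B=G\Theta$, where $G\in\mathbb R^{N\times R}$ is standard Gaussian and $\Theta\in\mathbb R^{R\times T}$ is fixed and has rank at least $K$. Conditionally on $V_K^\top G$, the bounds (6) and (7) hold without the terms in $\vartheta$ and $\gamma$, and with*
$$\tau^2:=\frac{\sigma^2(\beta+\sigma^2)}{T\beta^2}+\frac{\eta^2\|\Theta\|_2^2}{\sigma_K(V_K^\top B)^2},\qquad \beta:=\sigma_K(V_K^\top HB)^2. \tag{8}$$

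The proof is in Section 6.

The scale of the eigenvector error caused by noise is $\sqrt{KN}\,\tau$. In (4) this error is added to $\sqrt{F^\star}$, while in (6) its square is added to $F^\star$. The remaining first-order noise term is smaller by a factor $\sqrt{K\ell/N}$ when $r\le K^2\ell$. For fixed $K$, $\sigma$, $\beta_K$ and $g$, bringing the noise contribution below $\epsilon$ therefore takes
$$T=O(N/\epsilon+1/\epsilon^2)\quad\text{samples, instead of}\quad O(N/\epsilon^2).$$

The bound is informative even if $\sigma^2>g$, and it does not involve $\beta_1$. Its order improves on the repaired form of (4) whenever $F^\star\gg KN\tau^2$ and $K\ell\ll N$. Unlike (4), it uses the distribution of the noise in (2).

The sketching term in (a) is that of (4), with $\sqrt8$ lowered to $2$. Section 4 shows that it must be of first order for a general $B$. For Gaussian excitations it need not be. If $\Theta\Theta^\top=I$ and $R\ge2K$, then $\sigma_K(V_K^\top B)^2$ is typically of order $R$. For fixed $K$, part (b) then gives a sketching contribution of $N\eta^2/R+\eta/\sqrt R$, where (3) and (4) give $\eta\sqrt{N/R}$.

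## 4. WORST-CASE EXAMPLES

We now show that no estimator can improve on any term of (7).

**Theorem 2** *Let $n:=N-K+2$ be a multiple of $6$ with $n\ge N/2$. Fix $\eta\in(0,1)$, $\gamma_0\in[0,1]$ and $\beta,\sigma>0$, and put $\tau_0^2=\sigma^2(\beta+\sigma^2)/(T\beta^2)$. Consider all instances in which:*

1. *$H$ is a low-pass, $(K,\eta)$-separable filter on a weighted graph with $N$ nodes,*
2. *$z^t=B_0\xi^t$, with $B_0\in\mathbb R^{N\times K}$ and independent $\xi^t\sim\mathcal N(0,I)$,*
3. *all singular values of $HB_0$ equal $\sqrt\beta$, and $\eta\|V_{N-K}^\top B_0\|_2\|(V_K^\top B_0)^{-1}\|_2\le\gamma_0$.*

*Then for every estimator $\hat{\mathcal C}$ based on $y^1,\dots,y^T$, some instance satisfies*
$$\mathbb EF(\hat{\mathcal C})-F^\star\ge c\min\{1,\ \gamma_0+N\tau_0^2+\tau_0\}. \tag{9}$$

The proof, in Section 7, uses two families of graphs. The first has two very different partitions whose costs nearly tie, a device familiar from quantizer design [15]. It yields the terms $\gamma_0$ and $\tau_0$. The second has many nodes close to the boundary between two communities, and it yields $N\tau_0^2$.

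For $T\ge K+4$, Algorithm 1 with $\zeta=0$ attains (9) up to a factor $C_K$. Indeed, on this class $\gamma\le\gamma_0$ and $g=\beta_K=\beta\cdot\beta_K(\frac1T\sum_t\xi^t(\xi^t)^\top)$. The inverse of this normalized Wishart matrix has second moments at most $C_K$, so we may average (7) over the inputs. Hence (9) is the minimax rate for each fixed $K$.

The sketching rate in Theorem 1(b) is also optimal. Take $\sigma=0$, $\Theta\Theta^\top=I$ and the filters of Section 7. The data are then a function of $HG$, whose $R$ columns are independent with law $\mathcal N(0,(1-\eta^2)V_KV_K^\top+\eta^2I)$. The same proof, with $(R,1-\eta^2,\eta^2)$ in place of $(T,\beta,\sigma^2)$, gives the lower bound $c\min\{1,N\eta^2/R+\eta/\sqrt R\}$.

**Conclusions.** Spectral clustering on the output covariance is more accurate than its eigenvector error suggests, and it is minimax optimal for a fixed number of communities. We have not determined the optimal dependence on $K$.

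## 6. PROOF OF THEOREM 1

Let $J_{\mathcal C}$ be the rank-$K$ orthogonal projector that averages within each cell of $\mathcal C$. Then $\operatorname{cost}(\mathcal C;U)=\|(I-J_{\mathcal C})U\|_F^2$. If $U^\top U=I$, we also have
$$\operatorname{cost}(\mathcal C;U)=K-\operatorname{tr}(J_{\mathcal C}UU^\top)=\tfrac12\|J_{\mathcal C}-UU^\top\|_F^2. \tag{10}$$

For a fixed $U\in\mathbb R^{N\times K}$, put $\phi=\operatorname{opt}(U)$ and $\mathcal E(\mathcal C)=\operatorname{cost}(\mathcal C;U)-\phi$. Define
$$\Psi(\Xi):=\max_{\mathcal C}\big\{2|\langle(I-J_{\mathcal C})U,\Xi\rangle|-\mathcal E(\mathcal C)\big\}.$$
This is an offset complexity in the spirit of [16]. It is convex and nonnegative, and $\Psi(0)=0$. The main step is the following bound.

**Proposition 1** *Let $\Xi\in\mathbb R^{N\times K}$ be centered Gaussian with $\operatorname{Cov}(\operatorname{vec}\Xi)\preceq\tau^2I$. For $1\le r\le N$,*
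$$\|\Psi(\Xi)\|_{L^r}\lesssim KN\tau^2+\tau\sqrt{\phi\,(K^2\ell+r)}. \tag{11}$$

We also need to linearize a spectral projector, as in [17]. Let $M$ be symmetric, with eigenvalues $\beta_1\ge\dots\ge\beta_N$, orthonormal eigenvectors $p_j$ and gap $g=\beta_K-\beta_{K+1}>0$. Put
$$U=[p_1\cdots p_K],\qquad \mu=(\beta_K+\beta_{K+1})/2,\qquad \Omega=|M-\mu I|^{-1/2}.$$
For symmetric $E$, let $\varepsilon(E)=\|\Omega E\Omega\|_2$. Let $Z(E)\in\mathbb R^{N\times K}$ have $j$th column $\sum_{l>K}p_l\,(p_l^\top Ep_j)/(\beta_j-\beta_l)$, and let $L(E)=Z(E)U^\top+UZ(E)^\top$.

**Proposition 2** *If $\hat U$ holds $K$ leading orthonormal eigenvectors of $M+E$, then*
$$\|L(E)\|_2\le\varepsilon(E)/2,\qquad\|\hat U\hat U^\top-UU^\top-L(E)\|_2\le5\,\varepsilon(E)^2.$$

We use two standard Gaussian facts.

**(G1)** [19, Theorems 4.4.5 and 4.6.1] If $A$ is an $a\times b$ standard Gaussian matrix and $q\ge1$, the $L^q$ norm of $\|A\|_2$ is $\lesssim\sqrt{a+b+q}$. That of $\|AA^\top-bI\|_2$ is $\lesssim\sqrt{b(a+q)}+a+q$.

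**(G2)** [20, Theorems 3.20 and 5.6] A $\lambda$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\operatorname{Var}f\le\lambda^2$ and $\mathbb P(|f-\mathbb Ef|>t)\le2e^{-t^2/(2\lambda^2)}$.

Since $F\le K$, the theorem is trivial when $N\tau^2>1$. We assume $N\tau^2\le1$.

**A basic inequality.** Suppose that $U^\top U=I$, $U^\top Z=0$ and
$$\hat P_K\hat P_K^\top=UU^\top+ZU^\top+UZ^\top+\Upsilon. \tag{12}$$
By (10), every partition satisfies
$$\operatorname{cost}(\mathcal C;\hat P_K)=\operatorname{cost}(\mathcal C;U)+2\langle(I-J_{\mathcal C})U,Z\rangle-\operatorname{tr}(J_{\mathcal C}\Upsilon).$$
In absolute value, the middle term is at most $\frac12\mathcal E(\mathcal C)+\frac12\Psi(2Z)$ and the last is at most $K\|\Upsilon\|_2$. Comparing $\hat{\mathcal C}$ with a minimizer of $\operatorname{cost}(\cdot\,;U)$ through Condition 2 gives
$$\mathcal E(\hat{\mathcal C})\le2\zeta+2\Psi(2Z)+4K\|\Upsilon\|_2. \tag{13}$$

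**Part (a).** Put $X=HB$ and $s=\sigma/\sqrt T$. Then $\hat C_y=(X+sW)(X+sW)^\top$, where $W\in\mathbb R^{N\times T}$ is standard Gaussian. Thus $\hat C_y-\sigma^2I=XX^\top+E_1+E_2$, with
$$E_1=s(XW^\top+WX^\top),\qquad E_2=s^2(WW^\top-TI).$$
Apply Proposition 2 with $M=XX^\top$ and $U=P_K$. We have $\|\Omega\|_2^2=2/g$ and $\|\Omega X\|_2^2=\max_j\beta_j/|\beta_j-\mu|\le2\beta_K/g$. From (5) and $g\le\beta_K$,
$$s\sqrt{\beta_K}/g\le\tau,\qquad s^2\sqrt T/g\le\tau,\qquad s^2/g\le\tau^2. \tag{14}$$

Let the columns of $O$ be an orthonormal basis of the row space of $X$. Then $WO$ is standard Gaussian with at most $N$ columns, and
$$\varepsilon(E_1)\le4\tau\|WO\|_2,\qquad\varepsilon(E_2)\le(2s^2/g)\|WW^\top-TI\|_2.$$
By (G1) and (14), both have $L^{2r}$ norm $\lesssim\sqrt N\tau+N\tau^2\lesssim\sqrt N\tau$. So (12) holds with $Z=Z(E_1)+Z(E_2)$, and $\|\Upsilon\|_2$ has $L^r$ norm $\lesssim N\tau^2$.

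We next check the covariances. The vectors $X^\top p_j$ are orthogonal, with squared norms $\beta_j$. Hence the coordinates $p_l^\top E_1p_j/(\beta_j-\beta_l)$ of $Z(E_1)$, for $j\le K<l$, are independent centered Gaussians. Their variances are
$$\frac{s^2(\beta_j+\beta_l)}{(\beta_j-\beta_l)^2}\le\frac{2s^2\beta_j}{(\beta_j-\beta_{K+1})^2}\le\frac{2s^2\beta_K}{g^2}\le2\tau^2.$$

For $Z(E_2)$, condition on $U^\top W$, which is independent of $(p_l^\top W)_{l>K}$. Then $Z(E_2)$ is centered Gaussian with covariance at most $\tau_2^2I$, where $\tau_2=s^2\|U^\top W\|_2/g$. By (G1) and (14), $\|\tau_2\|_{L^{2r}}\lesssim s^2\sqrt{T+N}/g\lesssim\tau$.

Convexity gives $\Psi(2Z)\le\frac12\Psi(4Z(E_1))+\frac12\Psi(4Z(E_2))$. Apply Proposition 1 to each term, conditionally for the second, and insert the result in (13):
$$\big\|(\mathcal E(\hat{\mathcal C})-2\zeta)_+\big\|_{L^r}\lesssim KN\tau^2+\tau\sqrt{\phi(K^2\ell+r)}. \tag{15}$$
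A nonnegative random variable exceeds $e$ times its $L^r$ norm with probability at most $e^{-r}$. Outside this event, completing the square gives
$$\sqrt{\operatorname{cost}(\hat{\mathcal C};U)}\le\sqrt{\phi+2\zeta+CKN\tau^2}+C\tau\sqrt{K^2\ell+r}. \tag{16}$$

By (10) and the triangle inequality, $\sqrt{F(\mathcal C)}$ and $\sqrt{\operatorname{cost}(\mathcal C;U)}$ differ by at most $\sqrt K\sin\vartheta$ for every $\mathcal C$. The same is then true of $\sqrt{F^\star}$ and $\sqrt\phi$, so (16) implies (6).

Equation (10) also gives $|F(\mathcal C)-\operatorname{cost}(\mathcal C;U)|\le K\sin\vartheta$. Thus $F(\hat{\mathcal C})-F^\star\le\mathcal E(\hat{\mathcal C})+2K\gamma$. Now (7) follows from (15) with $r=1$, because $\phi\le K$ and $\ell\le K^2\log K$.

**Part (b).** Condition on $V_K^\top G$ and write $HB=X+X'$, where now
$$X=V_KV_K^\top HB,\qquad X'=V_{N-K}\operatorname{diag}(\tilde h_{K+1},\dots,\tilde h_N)\,G'\Theta.$$
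Here $X$ is fixed and $G'=V_{N-K}^\top G$ is standard Gaussian. The matrix $M=XX^\top$ has rank $K$ and gap $g=\beta$. Its leading eigenvectors span the range of $V_K$, so $\operatorname{cost}(\cdot\,;U)=F$.

We have $\hat C_y-\sigma^2I=M+E_1+E_2+E_3+E_4$. The terms $E_1,E_2$ are defined and bounded as in (a), and
$$E_3=X'X^\top+XX'^\top,\qquad E_4=X'X'^\top+s(X'W^\top+WX'^\top).$$
Since $\sqrt\beta\ge\tilde h_K\sigma_K(V_K^\top B)$, equation (8) gives $\tilde h_{K+1}\|\Theta\|_2/\sqrt\beta\le\tau$. With $O'$ an orthonormal basis of the row space of $\Theta$, it follows that
$$\varepsilon(E_3)\le4\tau\|G'\|_2,\qquad\varepsilon(E_4)\le2\tau^2\|G'\|_2^2+4\tau^2\|G'\|_2\|WO'\|_2.$$
Their $L^{2r}$ norms are $\lesssim\sqrt N\tau$ and $\lesssim N\tau^2$, respectively.

Place $L(E_4)$ in the remainder $\Upsilon$. By both bounds of Proposition 2, (12) holds with $Z=Z(E_1)+Z(E_2)+Z(E_3)$, and $\|\Upsilon\|_2$ still has $L^r$ norm $\lesssim N\tau^2$. Finally,
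$$Z(E_3)=X'X^\top U\,(U^\top MU)^{-1},\qquad \|X^\top U(U^\top MU)^{-1}\|_2=\beta^{-1/2}.$$
Thus $Z(E_3)$ is centered Gaussian with covariance at most $\tau^2I$. Splitting $\Psi(2Z)$ into three terms gives (15) and (16) again, which proves (b). ∎

### 6.1. Proof of Proposition 1

**Reductions.** Adding an independent centered Gaussian matrix to $\Xi$ can only increase $\mathbb E\Psi(\Xi)^r$, by Jensen's inequality. So we may take $\Xi=\tau G$, where in this subsection $G\in\mathbb R^{N\times K}$ is standard Gaussian.

We may also assume $\tau\ge\tau_1:=\sqrt\phi/N$. For smaller $\tau$, convexity gives $\Psi(\tau G)\le(\tau/\tau_1)\Psi(\tau_1G)$. Since $KN\tau_1=K\sqrt\phi$, the bound (11) at $\tau_1$ then implies (11) at $\tau$.

Define
$$\chi(G)=\operatorname{opt}(U+\tau G)+\tau^2\|G\|_F^2,\qquad\Gamma(G)=(\phi-\chi(G))_+.$$
For every partition and either sign,
$$\operatorname{opt}(U\pm\tau G)\le\phi+\mathcal E(\mathcal C)\pm2\tau\langle(I-J_{\mathcal C})U,G\rangle+\tau^2\|G\|_F^2.$$
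Rearranging gives
$$\Psi(\tau G)\le\Gamma(G)+\Gamma(-G)+2\tau^2\|G\|_F^2.$$
The last term has $L^r$ norm $\lesssim KN\tau^2$. If $\phi=0$ then $\Gamma=0$, so assume $\phi>0$.

The function $\Gamma_0=(\sqrt\phi-\sqrt\chi)_+$ is $\sqrt2\tau$-Lipschitz in $G$, and $\sqrt\phi\,\Gamma_0\le\Gamma\le2\sqrt\phi\,\Gamma_0$. By (G2), $\|\Gamma\|_{L^r}\lesssim\mathbb E\Gamma+\tau\sqrt{\phi r}$. It remains to prove
$$\mathbb E\Gamma\lesssim KN\tau^2+K\tau\sqrt{\phi\ell}. \tag{17}$$

**Fixed centers.** Let $Y=U+\tau G$, with rows $y_i$. For a $K$-tuple of centers $\mathbf c$, put $d(y,\mathbf c)=\min_k\|y-c_k\|_2$ and $D_{\mathbf c}(Y)^2=\sum_id(y_i,\mathbf c)^2$. Then $\operatorname{opt}(Y)=\min_{\mathbf c}D_{\mathbf c}(Y)^2$.

The expectation of $D_{\mathbf c}(Y)^2$ depends only on the marginal laws of the rows. We may therefore give all rows the same noise $\tau\xi$, with $\xi\sim\mathcal N(0,I_K)$. A common translation of the points can be moved to the centers, so
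$$\mathbb ED_{\mathbf c}(Y)^2=\mathbb ED_{\mathbf c-\tau\xi}(U)^2\ge\phi. \tag{18}$$
This is a form of the classical concavity of the quantization error under mixtures [14]. We make (18) uniform in $\mathbf c$ in two ways, one for each value of $\ell$.

**The case $\ell=\log N$.** If $\Gamma>0$, then $\operatorname{opt}(Y)<\phi$ and $\tau\|G\|_F<\sqrt\phi$. Each centroid of an optimal partition of $Y$ is then within $2\sqrt\phi$ of some $u_i$.

Cover each of these $N$ balls by a $(\sqrt\phi/N^2)$-net with at most $(1+4N^2)^K$ points. The set $\mathcal T$ of $K$-tuples of net points has $\log|\mathcal T|\lesssim K^2\log N$. Moving the centers to the net changes $D_{\mathbf c}(Y)$ by at most $\sqrt{N\phi}/N^2\le\tau$.

Each $D_{\mathbf c}(Y)$ is $\tau$-Lipschitz in $G$, so (18) and (G2) give $\mathbb ED_{\mathbf c}(Y)\ge\sqrt\phi-\tau$. Therefore
$$\Gamma\le2\sqrt\phi\Big(2\tau+\max_{\mathbf c\in\mathcal T}|D_{\mathbf c}(Y)-\mathbb ED_{\mathbf c}(Y)|\Big).$$
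By (G2) and a union bound, the maximum has expectation $\lesssim\tau K\sqrt{\log N}$. This gives (17).

**The case $\ell=K^2\log K\le\log N$.** Let $\mathcal A=\{\mathbf c:D_{\mathbf c}(U)^2\le2\phi\}$. Outside $\mathcal A$ we have $D_{\mathbf c}(Y)^2+\tau^2\|G\|_F^2\ge\frac12D_{\mathbf c}(U)^2>\phi$. Together with (18), this gives
$$\Gamma\le\sup_{\mathbf c\in\mathcal A}\Big|\sum_i\big(f_{\mathbf c}(i,\tau G_{i,:})-\mathbb Ef_{\mathbf c}(i,\tau G_{i,:})\big)\Big|, \tag{19}$$
where $f_{\mathbf c}(i,x)=d(u_i+x,\mathbf c)^2-d(u_i,\mathbf c)^2$.

We find an envelope by the sensitivity argument of [21]. Take an optimal partition of $U$, with centroids $m_k$ and cell sizes $n_k$. For $\mathbf c\in\mathcal A$, the triangle inequality over cell $k$ gives
$$\sqrt{n_k}\,d(m_k,\mathbf c)\le\sqrt\phi+D_{\mathbf c}(U)\le3\sqrt\phi.$$
For $i$ in that cell, it follows that $d(u_i,\mathbf c)\le b_i:=\|u_i-m_k\|_2+3\sqrt{\phi/n_k}$, and $\sum_ib_i^2\le20K\phi$. Hence $|f_{\mathbf c}(i,x)|\le\bar f(i,x):=2b_i\|x\|_2+\|x\|_2^2$, and
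$$\sum_i\mathbb E\bar f(i,\tau G_{i,:})^2\lesssim K^2\phi\tau^2+NK^2\tau^4. \tag{20}$$

The inequality $f_{\mathbf c}(i,x)>t$ says that for every $k$ there is an $l$ with $\|u_i+x-c_k\|_2^2-\|u_i-c_l\|_2^2>t$. A class defined by a Boolean formula in $a$ quadratic inequalities with $b$ real parameters has VC dimension at most $2b\log_2(16ea)$ [22, Theorem 2.2]. Here $a=b=K^2$, so the subgraphs of the $f_{\mathbf c}$ have VC dimension $\nu\lesssim K^2\log K$.

For independent arguments, the expected supremum in (19) is at most $C\sqrt\nu$ times the square root of the left side of (20). This is the maximal inequality for VC-subgraph classes, obtained by symmetrization and the entropy integral [23, Section 2.3, Corollary 2.2.8 and Theorem 2.6.7]. Thus
$$\mathbb E\Gamma\lesssim K\tau\sqrt{\phi\ell}+K\tau^2\sqrt{N\ell}.$$
Since $\ell\le N$, this gives (17). ∎

### 6.2. Proof of Proposition 2

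We integrate resolvents along a vertical line, as in relative perturbation theory [18]. Shift $M$ so that $\mu=0$, and write $\varepsilon=\varepsilon(E)$ and $\Phi_t=(M-\mathrm itI)^{-1}$.

For real $\lambda\ne0$, the principal value of $\int_{\mathbb R}(\lambda-\mathrm it)^{-1}dt$ is $\pi\operatorname{sign}\lambda$. Working in the eigenbasis and using partial fractions, we get
$$UU^\top=\frac I2+\frac1{2\pi}\int\Phi_t\,dt,\qquad L(E)=-\frac1{2\pi}\int\Phi_tE\Phi_t\,dt.$$
Also $\int\|\Omega^{-1}\Phi_tx\|_2^2\,dt=\pi\|x\|_2^2$, and the same holds for $\Phi_t^*$. By Cauchy–Schwarz, any bounded continuous family of matrices $A_t$ satisfies
$$\Big\|\frac1{2\pi}\int\Phi_t\Omega^{-1}A_t\Omega^{-1}\Phi_t\,dt\Big\|_2\le\frac12\sup_t\|A_t\|_2. \tag{21}$$
Taking $A_t=\Omega E\Omega$ proves the first claim. If $\varepsilon>1/2$, the second follows from $1+\varepsilon/2\le5\varepsilon^2$.

Let $\varepsilon\le1/2$. The matrix $\Omega(M+E)\Omega=\operatorname{sign}(M)+\Omega E\Omega$ has $K$ positive and $N-K$ negative eigenvalues. By Sylvester's law of inertia, so does $M+E$. Hence $\hat U\hat U^\top$ is given by the same integral formula, with $\hat\Phi_t=(M+E-\mathrm itI)^{-1}$.

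All singular values of $\Omega(M-\mathrm itI)\Omega$ are at least $1$, so $\|\Omega^{-1}\hat\Phi_t\Omega^{-1}\|_2\le(1-\varepsilon)^{-1}\le2$. Now use the identity
$$\hat\Phi_t=\Phi_t-\Phi_tE\Phi_t+\Phi_tE\hat\Phi_tE\Phi_t.$$
Applying (21) with $A_t=\Omega E\hat\Phi_tE\Omega$ bounds the remainder by $\varepsilon^2$. ∎

## 7. PROOF OF THEOREM 2

**The instances.** Let $v\in\mathbb R^n$ be a unit vector with $v\perp\mathbf 1$ and $\|v\|_\infty^2\le4/n$. Join $n$ nodes with weights $1/n+v_iv_j/4\ge0$, and add $K-2$ isolated nodes. The Laplacian of the main part is $I-\mathbf 1\mathbf 1^\top/n-vv^\top/4$, with eigenvalues $0$, $3/4$ and $1$.

Thus $\Pi_v:=V_KV_K^\top$ projects onto the span of $\mathbf 1$, $v$ and the isolated coordinates. The filter $H=\Pi_v+\eta(I-\Pi_v)$ is a polynomial in $S$ and satisfies (1).

For a second such vector $v'$, let the columns of $U'$ be an orthonormal basis of the range of $\Pi_{v'}$, and take $B_0=\sqrt\beta H^{-1}U'$. Condition 3 holds when $\tan\angle(v,v')\le\gamma_0$. The observations are independent with law $\mathcal N(0,\beta\Pi_{v'}+\sigma^2I)$. For two choices $v',v''$, the Gaussian formula for the divergence between the two samples gives
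$$\mathrm{KL}=\frac{T\beta^2\sin^2\angle(v',v'')}{2\sigma^2(\beta+\sigma^2)}=\frac{\sin^2\angle(v',v'')}{2\tau_0^2}. \tag{22}$$
By Pinsker's inequality, the total variation distance is at most $1/2$ whenever $\sin\angle(v',v'')\le\tau_0$.

All instances below have $F^\star\le1/4$. A partition in which some isolated node is not a singleton has $F\ge1/2$. Every other partition splits the main part into a set $\mathcal S$ and its complement, and has
$$F=1-\langle x_{\mathcal S},v\rangle^2,\qquad\langle x_{\mathcal S},v\rangle^2=\frac{n\,v(\mathcal S)^2}{|\mathcal S|(n-|\mathcal S|)}. \tag{23}$$
Here $v(\mathcal S)=\sum_{i\in\mathcal S}v_i$, and $x_{\mathcal S}\perp\mathbf 1$ is a unit vector constant on both sides. Replacing outputs of the first kind by a fixed partition of the second kind multiplies the excess cost by at most $4$. We may therefore assume (23).

### 7.1. The terms $\gamma_0$ and $\tau_0$

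Split the main part into three equal blocks. Let $a$ and $b$ be the unit vectors with block values proportional to $(-1,0,1)$ and $(1,-2,1)$. For $0\le\alpha\le1/2$, put $v_\pm=a\cos\alpha\pm b\sin\alpha$. These satisfy $\|v_\pm\|_\infty^2\le2/n$.

Cutting off the third or the first block gives $x_{\mathcal S}=\frac{\sqrt3}2a\pm\frac12b$. So both instances have $1-F^\star\ge\cos^2(\pi/6-\alpha)\ge3/4$.

If $|\mathcal S|=tn$ with $t\le1/2$, then (23) gives
$$\langle x_{\mathcal S},a\rangle^2\le\frac{3\min\{t,1/3\}^2}{2t(1-t)}\le\frac34.$$
Since also $\langle x_{\mathcal S},a\rangle^2+\langle x_{\mathcal S},b\rangle^2\le1$, we obtain
$$\langle x_{\mathcal S},v_+\rangle^2+\langle x_{\mathcal S},v_-\rangle^2\le\tfrac32\cos^2\alpha+\tfrac12\sin^2\alpha.$$
The excess costs of any one partition on the two instances therefore sum to at least $\sqrt3\sin\alpha\cos\alpha\ge\alpha$.

First take $\alpha=\gamma_0/2$, with $v'=a$ in both instances. Condition 3 holds and the two data laws coincide, so one instance has expected excess cost at least $\gamma_0/4$.

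Next take $\alpha=\min\{1,\tau_0\}/2$, with $v'=v_\pm$. By (22), the laws are within total variation $1/2$. So one instance has expected excess cost at least $\min\{1,\tau_0\}/8$.

### 7.2. The term $N\tau_0^2$

Put $k=n/2$, $m=\frac14\min\{1,\tau_0\sqrt n\}$ and $q=\lfloor mk/8\rfloor$. We prove a lower bound of order $m^2$. If $q=0$, then $m^2\le4\min\{1,\tau_0\}$ and Section 7.1 suffices. Otherwise $q\ge mk/16$.

For $\omega\in\{\pm1\}^q$, define $f\in\mathbb R^n$ as follows. It equals $+1$ on $k-q$ fixed nodes and $-1$ on another $k-q$; we call these the bulk nodes. On the $j$th of the $q$ remaining pairs, it equals $(\omega_jm,-\omega_jm)$. Take $v=v'=f/\|f\|_2$. This is admissible because $\|f\|_2^2\ge7n/8$.

Let $\mathcal S_\omega=\{i:f_i>0\}$ and $\kappa=f(\mathcal S_\omega)\in[7k/8,k]$, and write $\rho(\mathcal S)=\langle x_{\mathcal S},f\rangle^2$. Since $\|f\|_2^2\le2\kappa$,
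$$\rho_0:=\rho(\mathcal S_\omega)=2\kappa^2/k\ge\tfrac78\|f\|_2^2.$$
In particular $F^\star\le1/8$.

Given a split, choose the side $\mathcal S$ with $f(\mathcal S)\ge0$. Let $\mathcal S\triangle\mathcal S_\omega$ contain $h_1$ bulk nodes and $h_2$ paired nodes. Then $f(\mathcal S)=\kappa-d$, where $d=h_1+mh_2\le\kappa$. There are two cases.

- If $h_1\le k/2$, then Cauchy–Schwarz and $h_2/m\le k/4$ give
$$(|\mathcal S|-k)^2\le(h_1+h_2)^2\le d\,(h_1+h_2/m)\le k^2d/\kappa.$$
Since $|\mathcal S|(n-|\mathcal S|)=k^2-(|\mathcal S|-k)^2$, we get $\rho(\mathcal S)\le\rho_0(1-d/\kappa)$. The excess cost is at least $7mh_2/(8k)$.
- If $h_1>k/2$, use $f(\mathcal S)\le\min\{|\mathcal S|,n-|\mathcal S|\}$. It gives $\rho(\mathcal S)\le2f(\mathcal S)\le\kappa\le\frac47\rho_0$. The excess cost is at least $3/8$, which exceeds $7mq/(8k)$.

From the estimated split, select the side that disagrees with $\mathcal S_\omega$ on fewer bulk nodes, breaking ties by a fixed rule. This choice does not depend on $\omega$, and in the first case it selects $\mathcal S$. Set $\hat\omega_j=1$ if the first node of pair $j$ lies on that side, and $\hat\omega_j=-1$ otherwise. In both cases, the excess cost is at least $7m/(8k)$ times the Hamming distance between $\hat\omega$ and $\omega$.

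Flipping one $\omega_j$ moves $v$ by squared distance $8m^2/\|f\|_2^2\le\tau_0^2$. By (22), neighboring laws are within total variation $1/2$. Assouad's lemma [24, Theorem 2.12] then gives an $\omega$ with expected Hamming distance at least $q/4$. On that instance, the expected excess cost is at least
$$\frac{7mq}{32k}\ge\frac{7m^2}{512}\ge c\min\{1,N\tau_0^2\}.$$
The largest of the three lower bounds proves (9). ∎
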